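\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cV}{\mathcal V}
\newcommand{\tH}{\widetilde H}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newtheorem{rem}{Remark}[section]

\title{One-customer bounds on the spectral gap for\\ product-form unreliable Jackson networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the spectral gap of an ergodic product-form unreliable Jackson network on $m$ nodes with an eigenvalue $\Gamma$ of a finite matrix, which describes the breakdown process and one customer. For nondecreasing concave service rates we prove $\Gamma/(Cm)\le\Gap\le\Gamma$ with an absolute constant $C$, whatever the routing, the loads and the breakdown rates. The factor $m$ is optimal, already for constant service rates. For constant rates and loads $\rho_i$, the factor $Cm$ can be replaced by $10\max\{8,\max_{i,j}(1-\rho_i)/(1-\rho_j)\}$. For arbitrary bounded rates and strongly light-tailed marginals we also obtain a factor free of $m$. Further, we extend the criterion of Lorek and Szekli for positivity of the gap. It holds for all ergodic product-form networks, with no boundedness assumption. For bounded nondecreasing rates, ergodicity alone implies a positive gap, without reversibility or product form.
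\end{abstract}

\section{Introduction}
Consider an ergodic Markov process on a countable set, with generator $\Q=[q(x,y)]$, semigroup $(P_t)$ and stationary distribution $\pi$. Its Dirichlet form and its spectral gap are
\[
\cE(f)=\frac12\sum_{x\ne y}\pi(x)q(x,y)(f(y)-f(x))^2,\qquad
\Gap(\Q)=\inf_f\frac{\cE(f)}{\Var_\pi f},
\]
where $f$ ranges over the nonconstant elements of $L^2(\pi)$. For bounded $\Q$ one has $\cE(f)=-\ip f{\Q f}_\pi$. With or without reversibility,
\[
\|P_tf-\pi(f)\|\le e^{-\Gap(\Q)t}\|f-\pi(f)\|,
\]
and convergence in total variation from each state follows at the same rate.

For classical Jackson networks, exponential convergence was obtained from Lyapunov functions in \cite{FMMS} and from Cheeger's inequality in \cite{IM}. Further bounds on the gap come from comparison of routings \cite{DS08} and from symmetrization \cite{MX}. For the essential spectral radius see \cite{IT}.

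We study networks whose nodes break down and are repaired. The closest earlier work is that of Lorek and Szekli \cite{LS}. They assume reversible routing with blocking, a bounded generator, and service rates bounded away from zero. Their Theorem 3.1 states that the gap is then positive exactly when all stationary queue lengths are strongly light-tailed. The lower bound behind it is quadratic in the gaps of the single queues. It deteriorates with the number of nodes, with the smallest transition rate, and with the probability of the rarest set of broken nodes. Daduna and Szekli \cite{DS15} compare the gaps of two unreliable networks with the same stationary distribution. Neither paper determines the order of magnitude of the gap of an unreliable network.

A related line of work reduces the gap of a particle system to that of one particle. Hermon and Salez \cite{HS} compare zero-range processes through their jump matrices. Exact reductions are known for some systems with reservoirs: the exclusion process \cite{Sal}, the inclusion process \cite{KS} and the KMP model \cite{CQS}. An unreliable network poses a different problem. For a fixed set of broken nodes the queues need not relax at all, so the motion of customers cannot be separated from that of the environment.

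Our main result, Theorem \ref{thm:main}, is a one-customer reduction for product-form unreliable networks. The ratio of its upper and lower bounds does not involve the routing or the breakdown rates. For the usual service rates the ratio is $O(m)$ uniformly in the loads, and Theorem \ref{thm:sharp} shows that this order cannot be improved. The proof applies the one-customer inequality to the gradient of a function, measured in a negative Sobolev norm. Variances were bounded by such norms by Barthe and Klartag \cite[Proposition 10]{BK}. We need bounds in both directions, and the main work is to adapt the norm to the boundary at the empty queue. Theorem \ref{thm:exist} removes hypotheses from the positivity criterion of \cite{LS}. Its first part rests on the backward construction of Loynes \cite{Loy}.

Section 2 describes the model. Sections 3 and 4 state the results on the existence and on the size of the gap. The proofs are in Section 5, and Section 6 works out an example.

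\section{The network process}
Let $M=\{1,\dots,m\}$ be the set of nodes and $M_0=M\cup\{0\}$, where $0$ is the outside. Customers arrive at rate $\lambda>0$. Node $i$ serves at rate $\mu_i(k)>0$ when it holds $k\ge1$ customers, and $\mu_i(0)=0$.

The set $D\subseteq M$ of broken nodes is an irreducible Markov chain on the subsets of $M$, with generator $\Q_0=[q_0(D,D')]$, stationary distribution $\pi_0$ and Dirichlet form $\cE_0$. We allow any such chain. In \cite{LS,SD} its nonzero rates are
\begin{equation}\label{psiphi}
q_0(D,D')=\frac{\psi(D')}{\psi(D)},\qquad q_0(D',D)=\frac{\phi(D')}{\phi(D)},\qquad D\subsetneq D',
\end{equation}
for positive functions with $\psi(\emptyset)=\phi(\emptyset)=1$. In that case the chain is reversible and $\pi_0$ is proportional to $\psi/\phi$.

While $D$ is broken, customers follow a stochastic matrix $R^D=(r^D_{ij})$ on $M_0\setminus D$. We assume that $R=R^\emptyset$ is irreducible. Let $e_1,\dots,e_m$ be the unit vectors of $\Z^m$, and put $e_0=0$ and $\mu_0\equiv\lambda$. The network process has states $(D,n)$, $n\in\Z_+^m$, and generator
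\begin{align*}
\Q f(D,n)={}&\sum_{D'\neq D}q_0(D,D')[f(D',n)-f(D,n)]\\
&+\sum_{i,j\in M_0\setminus D}\mu_i(n_i)r^D_{ij}[f(D,n-e_i+e_j)-f(D,n)].
\end{align*}
It is irreducible, and we always assume that it is ergodic. The stationary distribution of $n_i$ is denoted by $\pi_i$ and its variance by $\sigma_i^2$. Following \cite{LS}, we call $\pi_i$ \emph{strongly light-tailed} if
\[
\epsilon_i:=\inf_{k\ge0}\frac{\pi_i(k)}{\sum_{l\ge k}\pi_i(l)}>0 .
\]

\subsection{Product form and the Dirichlet form}
Let $(\lambda_i)_{i\in M_0}$ be the invariant vector of $R$ with $\lambda_0=\lambda$. We say that the network has \emph{product form} if, for every $D$, the restriction of this vector to $M_0\setminus D$ is invariant for $R^D$. This covers the model of \cite{LS}, in which $R$ is reversible and moves into broken nodes are cancelled (RS-RD blocking). It also covers the stalling and skipping rules with arbitrary $R$; see \cite{SD,DS15}. For such a network
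\[
\pi=\pi_0\otimes\nu,\qquad \nu=\pi_1\otimes\dots\otimes\pi_m,\qquad
\pi_i(k)\mu_i(k)=\lambda_i\pi_i(k-1),
\]
since $\nu$ satisfies the balance equations for each fixed $D$.

Write $f_D=f(D,\cdot)$ and $\nabla_ig(n)=g(n+e_i)-g(n)$, so that $\nabla_0=0$. Put $c(D,D')=\frac12\pi_0(D)q_0(D,D')$ for $D\ne D'$, and $a^D_{ij}=\frac12\pi_0(D)\lambda_ir^D_{ij}$ for $i,j\in M_0\setminus D$. The substitution $n\mapsto n+e_i$ gives, as in \cite{DS15,HS},
\begin{equation}\label{form}
\cE(f)=\sum_{D\ne D'}c(D,D')\|f_D-f_{D'}\|^2+\sum_{D,i,j}a^D_{ij}\|\nabla_if_D-\nabla_jf_D\|^2 ,
\end{equation}
with norms in $L^2(\nu)$.

If the network has product form or bounded rates, its stationary jump rate is finite. Truncation and dominated convergence then show that finitely supported $f$ suffice in the definition of $\Gap(\Q)$.

\section{Existence of the spectral gap}
\begin{thm}\label{thm:exist}
Consider an ergodic unreliable Jackson network.
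\begin{itemize}
\item[(i)] If all $\mu_i$ are bounded and nondecreasing, then $\Gap(\Q)>0$ and all $\pi_i$, $i\in M$, are strongly light-tailed. Neither reversibility nor product form is needed.
\item[(ii)] If the network has product form, then for arbitrary service rates $\Gap(\Q)>0$ holds if and only if all $\pi_i$, $i\in M$, are strongly light-tailed.
\end{itemize}
\end{thm}
Part (ii) contains Theorem 3.1(i) of \cite{LS}. Part (i) applies to RS-RD blocking with nonreversible routing, where $\pi$ is in general not known explicitly.

\section{Two-sided bounds on the spectral gap}
Assume product form and strongly light-tailed marginals, so that $0<\sigma_i<\infty$. For a real array $u=(u_i(D))_{i\in M,D\subseteq M}$ put $u_0=0$ and
\begin{align*}
\cD(u)&=\sum_{D\ne D'}c(D,D')\sum_{i\in M}\sigma_i^2(u_i(D)-u_i(D'))^2+\sum_{D,i,j}a^D_{ij}(u_i(D)-u_j(D))^2,\\
\cV(u)&=\sum_D\pi_0(D)\sum_{i\in M}\sigma_i^2u_i(D)^2 .
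\end{align*}
Define
\[
\gamma=\min_{u\ne0}\frac{\cD(u)}{\cV(u)},\qquad \Gamma=\min\{\gamma,\Gap(\Q_0)\}.
\]
The number $\gamma$ is the least eigenvalue of a symmetric matrix of order $m2^m$, and it is positive by irreducibility. In the reversible case it is the exponential decay rate of the sojourn time of a lone customer who is served at node $i$ at rate $\lambda_i/\sigma_i^2$.

Call the service rates \emph{regular} if
\[
\mu_i(k)\le\mu_i(k+1)\le2\mu_i(k),\qquad k\ge1,\ i\in M .
\]
Rates that are nondecreasing and concave on $\Z_+$ are regular. This includes single-server, multi-server and infinite-server nodes. Let $h$ be the least positive integer such that at most $h$ nodes have $\sigma_i\ge h$. Clearly $h\le m$.

\begin{thm}\label{thm:main}
For an ergodic product-form unreliable Jackson network with strongly light-tailed marginals,
\[
\Gamma/\Theta\le\Gap(\Q)\le\Gamma
\]
holds in each of the following cases.
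\begin{itemize}
\item[(a)] The rates are regular, and $\Theta=Ch\le Cm$ with an absolute constant $C$.
\item[(b)] The rates are constant, with loads $\rho_i=\lambda_i/\mu_i$, and
\[
\Theta=10\max\{8,\kappa\},\qquad \kappa=\max_{i,j}\frac{1-\rho_i}{1-\rho_j}.
\]
\item[(c)] The rates are bounded, $b_i=\sup_k\mu_i(k)/\lambda_i$, and
\[
\Theta=16\,\frac{\max_i\sigma_i^2(1+\sqrt{b_i})^2}{\min_i\sigma_i^2\epsilon_i^2}.
\]
\item[(d)] The rates are linear, $\mu_i(k)=k\mu_i(1)$, and $\Theta=1$.
\end{itemize}
\end{thm}
In (a), (b) and (d) the marginals are log-concave, so the tail assumption holds automatically. By (a), only the heavily loaded nodes contribute to the loss. By (b), the gap of a single-server network with equal loads is determined within a factor $80$, for every size and every load. Part (c) covers all the unreliable networks for which \cite{LS} proves a positive gap.

One might expect $\Theta$ in (a) to be an absolute constant. This is false.

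\begin{thm}\label{thm:sharp}
For every $m\ge3$ there is an ergodic network on $m$ nodes, with constant service rates, reversible routing, RS-RD blocking and breakdown rates of the form \eqref{psiphi}, such that $\Gap(\Q)\le1375\,\Gamma/m$.
\end{thm}

\begin{rem}
Replace the service rates in this network by $\mu_i(k)=k\lambda_i/\sigma_i^2$. The variances and $\Gamma$ do not change, and by (d) the gap becomes $\Gamma$. Thus any two-sided estimate for regular rates that uses only the arrival rate, the routing, the breakdown rates and the variances must lose a factor of order $m$.
\end{rem}

\section{Proofs}
For a distribution $p>0$ on $\Z_+$ we write $p(g)$ for the mean of $g$, and $\nabla g(k)=g(k+1)-g(k)$. We use a standard Hardy inequality; compare \cite[Theorem 3.7]{Lig}.

\begin{lem}\label{lem:hardy}
Suppose that $\sum_{l>k}p(l)\le d\,p(k)$ for $k\ge k_0$, and $\sum_{l\le k}p(l)\le d\,p(k)$ for $k<k_0$. Then
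\[
p(|u-u(k_0)|)\le d\,p(|\nabla u|),\qquad \Var_pg\le4d(1+d)\|\nabla g\|^2 .
\]
In particular $\Var_{\pi_i}g\le4\epsilon_i^{-2}\|\nabla g\|^2$ when $\epsilon_i>0$.
\end{lem}
\begin{proof}
The first inequality follows by telescoping. Apply it to $u=(g-g(k_0))^2$ with $g$ bounded. With $X=\|g-g(k_0)\|$ and $Y=\|\nabla g\|$ we get $X^2\le d(2XY+Y^2)$, so $X\le2\sqrt{d(1+d)}\,Y$. Truncation handles general $g$. For the last claim take $k_0=0$ and $d=1/\epsilon_i-1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exist}}
In this subsection $c$ denotes finite constants that may depend on the network, and $f$ is finitely supported.

\emph{A positive gap forces strongly light tails.} Let $A=\{n_i>k\}$. Then $\cE(1_A)$ equals the stationary flow into $A$, and also the flow out of $A$. With bounded rates the former is at most $c\,\pi_i(k)$. With product form the latter is at most $\pi_i(k+1)\mu_i(k+1)=\lambda_i\pi_i(k)$. Since $\Var_\pi1_A\ge\pi_i(0)\pi(A)$, a positive gap gives $\pi(A)\le c\,\pi_i(k)$ for all $k$.

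\emph{Sufficiency in (ii).} By \eqref{form} and the irreducibility of $R$, we have $\|\nabla_if_\emptyset\|^2\le c\,\cE(f)$ for all $i$. Lemma \ref{lem:hardy} and tensorization of the variance give $\Var_\nu f_\emptyset\le c\,\cE(f)$. The irreducibility of $\Q_0$ gives $\|f_D-f_\emptyset\|^2\le c\,\cE(f)$. Hence $\Var_\pi f\le c\,\cE(f)$.

\emph{Positivity in (i).} Give each $i\in M_0$ a Poisson clock of rate $\bar\mu=\sup_{i\in M_0,k}\mu_i(k)$. Each ring carries two independent uniform marks, the first being $z\in[0,\bar\mu]$. If $i\notin D$ and $z<\mu_i(n_i)$, a customer leaves $i$, and the second mark selects its destination according to $R^D$.

Drive two copies $n\le n'$ by the same clocks and the same breakdowns. A service at $i$ that occurs in only one copy occurs in $n'$, and then $n_i'>n_i$. So the order is preserved, and $\sum_i(n_i'-n_i)$ never increases.

Let $(Y_t,N_t)_{t\le0}$ be the stationary process. Let $Z_t$ be the queue vector at time $0$ of the copy started empty at time $-t$. By the above, $Z_t$ increases with $t$ by unit steps and $Z_t\le N_0$. Equality holds if $N_{-t}=0$, which almost surely happens for some $t$. Thus $Z$ runs through a lattice path $0=S_0<S_1<\dots<S_L=N_0$, and holds each value for a positive time. Put $p_*=\min_D\pi(D,0)/\pi_0(D)>0$. We claim that every event $F=\{Y_0=D,\ L\ge k,\ S_1=x_1,\dots,S_k=x_k\}$ satisfies
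\begin{equation}\label{stop}
\mathbb P(F,\ L=k)\ge p_*\mathbb P(F).
\end{equation}
Let $\mathcal F_t$ be generated by $Y$ and the marked clocks on $[-t,0]$. Since $Y$ is autonomous, the conditional law of $N_{-t}$ given $\mathcal F_t$ is $\pi(\cdot\mid Y_{-t})$. Hence $\mathbb P(N_{-t}=0\mid\mathcal F_t)\ge p_*$. Fix $\delta>0$, and let $F_r\in\mathcal F_{r\delta}$ be the part of $F$ on which $r$ is the least integer with $Z_{r\delta}=x_k$. On $F_r\cap\{N_{-r\delta}=0\}$ we have $L=k$. Therefore $\mathbb P(F,\ L=k)\ge p_*\sum_r\mathbb P(F_r)$, and the sum tends to $\mathbb P(F)$ as $\delta\to0$. This proves \eqref{stop}.

Put $g_k=f(Y_0,S_k)-f(Y_0,0)$. From $g_k^2-g_{k-1}^2\le2|g_k||g_k-g_{k-1}|$ and \eqref{stop},
\[
\mathbb Eg_L^2\le2\sum_{k\ge1}\mathbb E\bigl[|g_k||g_k-g_{k-1}|;L\ge k\bigr]\le\frac2{p_*}\mathbb E\bigl[|g_L||g_L-g_{L-1}|;L\ge1\bigr].
\]
The pair $(Y_0,S_L)$ has law $\pi$, so the Cauchy--Schwarz inequality gives
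\begin{multline}\label{loynes}
\sum_{D,n}\pi(D,n)(f(D,n)-f(D,0))^2\\
\le\frac4{p_*^2}\sum_{i\in M}\ \sum_{D,\,n:\,n_i\ge1}\pi(D,n)(f(D,n)-f(D,n-e_i))^2 .
\end{multline}

Join $(D,n)$ to $(D,n-e_i)$ by passing from $D$ to $\emptyset$, moving one customer from $i$ to the outside, and returning to $D$, each along a fixed route. These paths have bounded length, and their transition rates are bounded below because $\mu_j(k)\ge\mu_j(1)$. Each transition lies on boundedly many paths. Stationarity and boundedness of $\Q$ give $\pi(x)q(x,y)\le c\,\pi(y)$, so $\pi(D,n)\le c\,\pi(y)$ for every $y$ on the path. The right side of \eqref{loynes} is therefore at most $c\,\cE(f)$. Finally $(f(D,0)-f(\emptyset,0))^2\le c\,\cE(f)$, and so $\Var_\pi f\le c\,\cE(f)$. \qed

\subsection{Reduction of Theorem \ref{thm:main} to one node}
Functions of $D$ alone show that $\Gap(\Q)\le\Gap(\Q_0)$. The function $f(D,n)=\sum_iu_i(D)(n_i-\nu(n_i))$ has $\Var_\pi f=\cV(u)$ and, by \eqref{form}, $\cE(f)=\cD(u)$. This proves the upper bound. The lower bounds come from the next lemma.

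\begin{lem}\label{lem:transfer}
Let $K$ be a contraction on $L^2(\nu)$ and let $0<\alpha\le\beta$. Suppose that linear maps $\partial_1,\dots,\partial_m$ satisfy, for all finitely supported $g$,
\begin{gather}
\alpha\Var_\nu g\le\sum_{i\in M}\|K\partial_ig\|^2\le\beta\Var_\nu g,\label{frame}\\
\|\sigma_i^{-1}\partial_ig-\sigma_j^{-1}\partial_jg\|^2\le\beta\|\nabla_ig-\nabla_jg\|^2,\qquad i,j\in M_0,\label{edges}
\end{gather}
where $\sigma_0^{-1}\partial_0$ means $0$. Then $\Gap(\Q)\ge\alpha\Gamma/\beta$.
\end{lem}
\begin{proof}
Let $f$ be finitely supported and put $\bar f(D)=\nu(f_D)$. For each $n$ apply $\gamma\cV(u)\le\cD(u)$ to $u_i(D)=\sigma_i^{-1}(K\partial_if_D)(n)$, and integrate against $\nu$. By \eqref{frame} and \eqref{edges},
\begin{multline*}
\frac{\alpha\gamma}\beta\sum_D\pi_0(D)\Var_\nu f_D\\
\le\sum_{D\ne D'}c(D,D')\Var_\nu(f_D-f_{D'})+\sum_{D,i,j}a^D_{ij}\|\nabla_if_D-\nabla_jf_D\|^2 .
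\end{multline*}
The right side equals $\cE(f)-\cE_0(\bar f)$. Add the inequality $\Gap(\Q_0)\Var_{\pi_0}\bar f\le\cE_0(\bar f)$, and use $\Var_\pi f=\Var_{\pi_0}\bar f+\sum_D\pi_0(D)\Var_\nu f_D$.
\end{proof}

Except in part (b) we take $\partial_i=\sigma_i\nabla_i$, so that \eqref{edges} holds whenever $\beta\ge1$. The difficulty is that one operator $K$ must serve for all nodes. We build it as follows. Inequalities between operators are meant as quadratic forms.

\begin{lem}\label{lem:tensor}
Let $\partial_i$ and $B_i\ge0$ be bounded operators on $L^2(\pi_i)$, acting on the $i$th coordinate, with $\partial_i1=0$. Suppose that for some $a,b>0$ and $x_i,y_i\ge0$,
\begin{equation}\label{onenode}
a\frac{B_i}{s+B_i}-x_i\le\partial_i^*(s+B_i)^{-1}\partial_i\le b\frac{B_i}{s+B_i}+y_i\qquad\text{for all }s\ge1 .
\end{equation}
Put $K=(1+\sum_iB_i)^{-1/2}$, and suppose that $\|Kg\|^2\le(1-\theta)\|g\|^2$ whenever $\nu(g)=0$. Then \eqref{frame} holds with $\alpha=a\theta-\sum_ix_i$ and $\beta=b+\sum_iy_i$.
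\end{lem}
\begin{proof}
The operator $1+\sum_{j\ne i}B_j$ acts on the other coordinates. By the spectral theorem it may be substituted for $s$ in \eqref{onenode}. Summing over $i$ gives
\[
a(1-K^2)-\sum_ix_i\le\sum_i\partial_i^*K^2\partial_i\le b(1-K^2)+\sum_iy_i .
\]
Evaluate these forms at $g-\nu(g)$.
\end{proof}

When one node is considered we drop its index and write
\[
p=\pi_i,\qquad Sg(k)=g(k+1),\qquad \Delta g=g-p(g),\qquad H=\partial^*\partial,\qquad \tH=\partial\partial^* .
\]
We repeatedly use that inversion reverses the order of positive operators, and that
\begin{equation}\label{swap}
\partial^*(s+\eta\tH)^{-1}\partial=H(s+\eta H)^{-1},\qquad s,\eta>0 .
\end{equation}
The $\Delta_i$ are commuting projections whose common kernel consists of the constants. Hence $\sum_i\Delta_i\ge1$ on the centred functions.

\subsection{Proof of Theorem \ref{thm:main}(b), (c) and (d)}
\emph{Part (c).} Put $a=\min_i\sigma_i^2\epsilon_i^2/4$ and $b=\max_i\sigma_i^2(1+\sqrt{b_i})^2$. Since $\|S_i\|^2=b_i$, Lemma \ref{lem:hardy} gives $a\Delta\le H\le b\Delta$. The function $g(k)=k$ shows that $b\ge1$. For $s\ge1$,
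\[
a\frac\Delta{s+\Delta}\le\frac H{s+1}\le\partial^*(s+\Delta)^{-1}\partial\le\frac Hs\le2b\frac\Delta{s+\Delta}.
\]
Lemma \ref{lem:tensor} with $B_i=\Delta_i$ and $\theta=1/2$ gives $\beta/\alpha=4b/a$, as required.

\emph{Part (d).} The $\pi_i$ are Poisson. The products $c_k$, $k\in\Z_+^m$, of normalized Charlier polynomials form an orthonormal basis, and $\partial_i^*c_{k-e_i}=\sqrt{k_i}\,c_k$. Put $|k|=\sum_ik_i$ and $Kc_k=(1+|k|)^{-1/2}c_k$. Then
\[
\sum_i\|K\partial_ig\|^2=\sum_{k\ne0}\sum_i\frac{k_i}{|k|}\ip g{c_k}^2=\Var_\nu g,
\]
so Lemma \ref{lem:transfer} applies with $\alpha=\beta=1$.

\emph{Part (b).} Here we move customers in geometric batches. Let $\rho_*=\min_i\rho_i$ and
\[
G_i=(1-\rho_*)(1-\rho_*S_i)^{-1},\qquad \partial_i=\sigma_iG_i\nabla_i .
\]
As $\|\rho_*S_i\|=\rho_*/\sqrt{\rho_i}\le\sqrt{\rho_*}$, we have $\|G_i\|\le2$. The shifts commute, which gives $G_i\nabla_i-G_j\nabla_j=G_iG_j(\nabla_i-\nabla_j)$ for $i,j\in M$. So \eqref{edges} holds when $\beta\ge16$.

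Fix a node with load $\rho$, so that $\sigma=\sqrt\rho/(1-\rho)$. The operator $U=\sqrt\rho\,S$ satisfies $UU^*=1$. With $z=\rho_*/\sqrt\rho$ it follows that $(U-z)(U^*-z)=(1-zU)(1-zU^*)$. Hence $W=(1-zU)^{-1}(U-z)$ also satisfies $WW^*=1$. Put
\[
t=\frac{\rho-\rho_*}{\sqrt\rho\,(1-\rho_*)}\ge0,\qquad\text{so that}\qquad
1-t^2=\frac{(1-\rho)(\rho-\rho_*^2)}{\rho(1-\rho_*)^2}\ge\frac1\kappa .
\]
Both $\sqrt\rho+t\rho_*$ and $z+t$ equal $(\rho-\rho_*^2)/(\sqrt\rho\,(1-\rho_*))$. Substituting this into $W-t=(1-\rho_*S)^{-1}[(\sqrt\rho+t\rho_*)S-(z+t)]$ yields
\[
\partial=\frac{W-t}{1-t^2}.
\]
Since $W^*$ is an isometry, $H\le\tH$ and $\tH\ge(1+t)^{-2}\ge1/4$. The kernel of $\partial$ consists of the constants, so $H\ge\Delta/4$. Moreover
\[
\tH=\frac{1-t(\partial+\partial^*)}{1-t^2}\le\frac{1+t^2+H}{1-t^2},
\]
whence $s+H\le s+\tH\le2\kappa(s+H)$ for $s\ge1$. By \eqref{swap}, Lemma \ref{lem:tensor} applies with $B_i=H_i$, $a=1$, $b=2\kappa$, $x_i=y_i=0$ and $\theta=1/5$. Lemma \ref{lem:transfer} now gives $\Theta=5\max\{16,2\kappa\}$. \qed

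\subsection{Proof of Theorem \ref{thm:main}(a)}
Again $\partial=\sigma\nabla$. The letter $C$ denotes absolute constants, which may change from line to line. In the next two lemmas the rate of the node is regular and bounded, so all operators are bounded.

\begin{lem}\label{lem:trace}
We have
\begin{equation}\label{HH}
\Delta/144\le H\le\tH\le C(1+\sigma)(1+H).
\end{equation}
For $0<w\le1$ put $N_w(g)=w\|g\|^2+w\|g\|\|\partial g\|+w^2\|\partial g\|^2$. Then
\begin{equation}\label{layer}
\Bigl\langle g,\frac{w^2\tH}{1+w^2\tH}\,g\Bigr\rangle\le CN_w(g).
\end{equation}
\end{lem}
\begin{proof}
By density we may work with finitely supported functions. Put $p(-1)=0$ and $\zeta(k)=p(k-1)/p(k)=\mu_i(k)/\lambda_i$. As $\zeta$ is nondecreasing, $p$ is log-concave. Let $k_0$ be a mode and $P=p(k_0)$. By \cite[Theorem 1.1]{BMM}, every discrete log-concave law satisfies $(1+12\sigma^2)^{-1/2}\le P\le2(1+4\sigma^2)^{-1/2}$. Thus
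\[
1-P^2\le12\sigma^2P^2,\qquad \sigma P\le1 .
\]

\emph{Step 1: the Poincar\'e inequality.} For $k\ge k_0$, log-concavity gives $p(k+j)/p(k)\le p(k_0+j)/P$ for $j\ge0$. Hence $\sum_{l\ge k}p(l)\le p(k)/P$. Likewise $\sum_{l\le k}p(l)\le p(k)/P$ for $k\le k_0$. So Lemma \ref{lem:hardy} always applies with $d=1/P$.

If $k_0=0$, it also applies with $d=(1-P)/P$, and then $4d(1+d)\le48\sigma^2$. If $k_0\ge1$, regularity gives $\zeta(k_0+1)\le2\zeta(k_0)\le2$, so $P\le2/3$. Then $d=1/P$ gives $4d(1+d)\le48\sigma^2/(1-P)\le144\sigma^2$. This proves $\Delta\le144H$.

\emph{Step 2: a trace inequality.} Let $\tau_k=|p(k)-p(k-1)|$ and $\tau(g)=\sum_k\tau_kg(k)^2$. Sum by parts on each side of $k_0$, and then use Lemma \ref{lem:hardy} with $u=g^2$:
\[
\tau(g)\le2Pg(k_0)^2+p(|\nabla(g^2)|)\le2P\|g\|^2+3p(|\nabla(g^2)|).
\]
Consequently
\begin{equation}\label{trace}
\sigma\tau(g)\le2\|g\|^2+6\|g\|\|\partial g\|+3\sigma^{-1}\|\partial g\|^2 .
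\end{equation}

\emph{Step 3: the commutator.} From $\nabla^*g(k)=\zeta(k)g(k-1)-g(k)$ we obtain the commutation relation for birth and death processes (see \cite{CJ}),
\[
\tH=H+\sigma^2V,\qquad V(k)=\zeta(k+1)-\zeta(k)\ge0 .
\]
We bound $V$ in three cases.
\begin{itemize}
\item If $\zeta(k+1)\le4$, then
\[
p(k)V(k)=p(k)-p(k-1)+\zeta(k+1)(p(k)-p(k+1))\le\tau_k+4(p(k)-p(k+1))_+ .
\]
Here $(p(k)-p(k+1))_+\,g(k)^2\le2\tau_{k+1}g(k+1)^2+2p(k)(\nabla g(k))^2$.
\item If $\zeta(k+1)>4$ and $k\ge1$, regularity gives $\zeta(k)>2$ and $V(k)\le\zeta(k)\le2(\zeta(k)-1)$. So $p(k)V(k)\le2\tau_k$.
\item If $k=0$ and $\zeta(1)>4$, then $\sigma^2\le\sum_ll^2\zeta(1)^{-l}\le3/\zeta(1)$. So $\sigma^2V(0)\le3$.
\end{itemize}
Together these give $\sigma^2p(Vg^2)\le3\|g\|^2+10\sigma^2\tau(g)+8\|\partial g\|^2$. By \eqref{trace},
\[
\ip g{\tH g}\le C\bigl((1+\sigma)\|g\|^2+\sigma\|g\|\|\partial g\|+\|\partial g\|^2\bigr).
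\]
This completes \eqref{HH}. After multiplication by $w^2$ it also gives \eqref{layer} when $w\sigma\le1$.

\emph{Step 4: the case $w\sigma>1$.} Now \eqref{trace} gives $w\sigma\tau(\cdot)\le6N_w(\cdot)$. Summation by parts shows that
\[
\ip g{\nabla v}=-\ip{\nabla g}{v+\nabla v}+\sum_k(p(k-1)-p(k))g(k)v(k).
\]
Since $N_w(v)\le2\ip v{(1+w^2H)v}$, it follows that
\begin{align*}
w|\ip g{\partial v}|&\le w\|\partial g\|(\|v\|+w\|\partial v\|)+6\sqrt{N_w(g)N_w(v)}\\
&\le C\sqrt{N_w(g)\,\ip v{(1+w^2H)v}} .
\end{align*}
The supremum over $v$ of $w^2\ip g{\partial v}^2/\ip v{(1+w^2H)v}$ is $w^2\ip g{\partial(1+w^2H)^{-1}\partial^*g}$. This is the left side of \eqref{layer}.
\end{proof}

In heavy traffic $\|\partial^*1\|$ is large, because the constant function does not vanish at the empty queue. We therefore choose $B$ with its kernel spanned by a nearby function $\chi$. This produces an additive error in \eqref{onenode}, and the errors of different nodes add up.

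\begin{lem}\label{lem:B}
There is an absolute $\eta_0\in(0,1]$ with the following property. Let $0<\eta\le\eta_0$. Put $\delta=0$ if $\sigma\eta\le1$, and $\delta=\eta$ otherwise. Then there is a bounded $B\ge0$ such that $\Delta\le2B+C\delta$ and, for all $s\ge1$,
\[
\frac1C\,\frac B{s+B}-C\delta\le\partial^*(s+B)^{-1}\partial\le\frac C\eta\Bigl(\frac B{s+B}+\delta\Bigr).
\]
\end{lem}
\begin{proof}
For $X\ge0$ and fixed $s$ put
\begin{equation}\label{Kf}
[g]_X^2=\Bigl\langle g,\frac X{s+X}\,g\Bigr\rangle=\min_v\bigl\{\|g-v\|^2+s^{-1}\ip v{Xv}\bigr\}.
\end{equation}
Then $[\cdot]_X$ is a seminorm bounded by $\|\cdot\|$. The minimizer $v=s(s+X)^{-1}g$ has $\|v\|\le\|g\|$.

Let $A=1+\eta\tH$. We claim that
\begin{equation}\label{Aest}
\frac A{s+A}\le C\Bigl(\delta+\frac{1+H}s\Bigr),\qquad s\ge1,
\end{equation}
and that there is a function $\chi$, independent of $s$, with
\begin{equation}\label{chi}
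p(\chi)=1,\qquad\|\chi-1\|^2\le C\delta,\qquad\ip\chi{A\chi}\le C .
\end{equation}
If $\sigma\eta\le1$, then $A\le C(1+H)$ by \eqref{HH}, and both claims hold with $\chi=1$. Otherwise, note that $A/(s+A)\le1/s+\eta\tH/(s+\eta\tH)$, and apply \eqref{layer} with $w=\sqrt{\eta/s}$. The inequality $wxy\le\eta x^2+y^2/s$ then gives \eqref{Aest}. Next apply \eqref{layer} with $g=1$ and $w=\eta$. By the variational formula in \eqref{Kf}, some $\chi_0$ satisfies $\|1-\chi_0\|^2+\eta^2\ip{\chi_0}{\tH\chi_0}\le C\eta$. For small $\eta_0$ we have $|p(\chi_0)-1|\le\sqrt{C\eta}\le1/2$, and $\chi=\chi_0/p(\chi_0)$ satisfies \eqref{chi}.

Define
\[
\Pi v=v-p(v)\chi,\qquad B=\Pi^*A\Pi .
\]
As $\Delta v=\Pi v+p(v)(\chi-1)$ and $A\ge1$, we have $\Delta\le2B+C\delta$. The last bound in \eqref{chi} gives $B\le CA$ and $A\le C(1+B)$. Hence $C^{-1}(s+\eta\tH)\le s+B\le C(s+\tH)$, and by \eqref{swap}
\begin{equation}\label{middle}
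\frac1C[g]_H^2\le\ip{\partial g}{(s+B)^{-1}\partial g}\le\frac C\eta[g]_{\eta H}^2 .
\end{equation}
It remains to compare the two outer terms with $[g]_B^2$.

Let $v$ be the minimizer for $[g]_B$, and put $v'=\Pi v+p(v)$. Then $\|v-v'\|^2\le C\delta\|g\|^2$. Since $H1=0$ and $\eta H\le A$, we also have $\eta\ip{v'}{Hv'}\le\ip v{Bv}$. Using $v'$ in \eqref{Kf} gives
\[
[g]_{\eta H}^2\le2[g]_B^2+C\delta\|g\|^2 .
\]

Now let $v$ be the minimizer for $[g]_H$, and write
\[
g=(g-v)+\Delta v+p(v)(1-\chi)+p(v)\chi .
\]
Since $B\chi=0$ and $B\le CA$, we get $[g]_B\le\|g-v\|+C[\Delta v]_A+C\sqrt\delta\,\|g\|$. By \eqref{Aest} and $\Delta\le144H$, we have $[\Delta v]_A^2\le C\delta\|g\|^2+Cs^{-1}\ip v{Hv}$. Hence
\[
[g]_B^2\le C[g]_H^2+C\delta\|g\|^2 .
\]
Inserting these two comparisons into \eqref{middle} proves the lemma.
\end{proof}

\begin{proof}[Proof of part (a)]
Suppose first that the rates are bounded. Fix the constant $C\ge1$ of Lemma \ref{lem:B}. Apply that lemma at every node with $\eta=\varepsilon/h$, where $\varepsilon=\min\{\eta_0,1/(10C^2)\}$. A node with $\delta_i\ne0$ has $\sigma_i>h$. There are at most $h$ such nodes, so $\sum_i\delta_i\le\varepsilon$. It follows that
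\[
1+\sum_iB_i\ge\frac34+\frac12\sum_i\Delta_i,
\]
and so $\|Kg\|^2\le\frac45\|g\|^2$ for centred $g$. Lemma \ref{lem:tensor} gives \eqref{frame} with $\alpha=1/(10C)$ and $\beta=2Ch/\varepsilon$. Lemma \ref{lem:transfer} then gives the claim.

For unbounded rates, replace $\mu_i(k)$ by $\mu_i(\min\{k,N\})$. These rates are regular. Ergodicity and monotonicity imply $\mu_i(N)>\lambda_i$ for large $N$. So the new networks are ergodic, and their marginals converge to $\pi_i$ under a common geometric bound. In particular the variances and $\Gamma$ converge, and eventually the new value of $h$ is at most the old one. For finitely supported $f$, both $\cE(f)$ and $\Var_\pi f$ converge. The Poincar\'e inequality therefore passes to the limit.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
The nodes lie on a line, and the typical queue lengths grow rapidly with the distance from the exit. All nodes are down most of the time. Occasionally two neighbours are repaired for a moment and exchange customers.

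\emph{The network.} We use three parameters. First $T$ is taken large, then $\varepsilon$ small, and then $N$ large. Put $s_l=T^l$ for $l\in M$, and $D_l=M\setminus\{l,l+1\}$ for $1\le l<m$. In \eqref{psiphi} take
\[
\psi(M)=N,\qquad\phi(M)=\varepsilon,\qquad\phi(D_l)=\varepsilon s_l^2,
\]
and let all other values be $1$. Then $q_0(D,M)=N$ for $D\ne M$. Also $q_0(M,D_l)=s_l^{-2}$, and $q_0(M,D)=\varepsilon$ for the other $D\neq M$. The remaining rates do not depend on $N$, and $\pi_0(M)\to1$ as $N\to\infty$.

Prescribe the flows
\[
\lambda_lr_{l,l+1}=\lambda_{l+1}r_{l+1,l}=\frac1{\pi_0(D_l)}\quad(1\le l<m),\qquad
\lambda r_{01}=\lambda_1r_{10}=\frac1{\pi_0(D_1)},
\]
and let all other flows vanish. This determines $\lambda$, the $\lambda_i$ and a reversible irreducible $R$. Use RS-RD blocking and constant service rates $\mu_l=\lambda_le^{1/s_l}$. Then $\sigma_l\le s_l$. As $T\to\infty$ we have $\sigma_l/s_l\to1$, and under $\nu$ the variables $\xi_l=n_l/s_l$ converge, with all moments, to independent standard exponentials.

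\emph{A lower bound on $\Gamma$.} In $\cD(u)$ the terms $(u_l(D_l)-u_{l+1}(D_l))^2$ and $u_1(D_1)^2$ have total coefficient $1$. For $i\in\{l,l+1\}$ the term $(u_i(M)-u_i(D_l))^2$ has total coefficient $\pi_0(M)\sigma_i^2/s_l^2\ge1/2$. Each $u_i(M)$ is a signed sum of at most $3m$ distinct differences of these kinds. Hence $u_i(M)^2\le6m\cD(u)$.

For every $D\ne M$ the term $(u_i(D)-u_i(M))^2$ has total coefficient $N\pi_0(D)\sigma_i^2$. Therefore
\[
\cV(u)\le2\sum_i\sigma_i^2u_i(M)^2+\frac2N\cD(u)\le25ms_m^2\,\cD(u).
\]
In the same way $\Gap(\Q_0)\ge N$. Thus $\Gamma\ge1/(25ms_m^2)$.

\emph{A test function.} Put
\[
G_l(x)=x+\frac2le^{-lx/2},\qquad W_l=\prod_{k=l+1}^mG_k'(\xi_k),\qquad F=\sum_{k=1}^ms_kG_k(\xi_k)W_k,
\]
and, for $1\le l<m$,
\[
F_l=s_{l+1}G_{l+1}\Bigl(\frac{n_l+n_{l+1}}{s_{l+1}}\Bigr)W_{l+1}+\sum_{k>l+1}s_kG_k(\xi_k)W_k .
\]
Let $f_M=F$, $f_{D_l}=F_l$, and $f_D=0$ otherwise. Note that $\nabla_lF_l=\nabla_{l+1}F_l$. So when $N\to\infty$ and then $\varepsilon\to0$, formula \eqref{form} gives
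\begin{equation}\label{limit}
\cE(f)\to\sum_{l=1}^{m-1}s_l^{-2}\|F-F_l\|^2+\|\nabla_1F_1\|^2,\qquad\Var_\pi f\to\Var_\nu F .
\end{equation}
The functions $G_l'$ and $G_l''$ are bounded on $[0,\infty)$, and $(n_l+n_{l+1})/s_{l+1}=\xi_{l+1}+\xi_l/T$. Taylor's formula gives, in $L^2(\nu)$ as $T\to\infty$,
\[
\frac{F-F_l}{s_l}=(G_l(\xi_l)-\xi_l)W_l+o(1),\quad
\nabla_1F_1=W_1+o(1),\quad
\frac F{s_m}=G_m(\xi_m)+o(1).
\]
For a standard exponential $\xi$,
\[
\mathbb E(G_l(\xi)-\xi)^2=\frac4{l^2(l+1)},\qquad\mathbb EG_l'(\xi)^2=\frac{l^2}{(l+1)(l+2)} .
\]
The product of the latter terms telescopes, so that
\[
\|W_l\|^2\to\frac{(l+1)^2(l+2)}{(m+1)^2(m+2)} .
\]
By independence, each of the $m$ terms of the energy in \eqref{limit} has a limit of at most $24/m^3$. For $m\ge3$ the $L^2$ norm of $G_m(\xi)-\xi$ is at most $1/3$, so $\Var G_m(\xi)\ge4/9$. For suitable parameters we conclude that
\[
\Gap(\Q)\le\frac{55}{m^2s_m^2}\le\frac{1375\,\Gamma}m ,
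\]
which proves the theorem. \qed

\section{An example}
The matrix defining $\gamma$ is large, but its least eigenvalue can often be estimated by hand.

\begin{ex}
Take $m$ nodes on a line, with $\lambda=1$, $r_{01}=1$ and $r_{i,i\pm1}=1/2$ for $i\in M$, where $r_{m,m+1}$ is read as $r_{mm}$. Let every node be a single server with load $\rho<1$, so that $\sigma^2=\rho/(1-\rho)^2$. Let the nodes fail and be repaired independently, both at rate $\omega$, under RS-RD blocking. We show that, up to absolute constant factors,
\[
\frac1{\Gap(\Q)}\asymp m^2\Bigl(\frac\rho{(1-\rho)^2}+\frac1\omega\Bigr)\qquad\text{for all }m,\ \rho,\ \omega .
\]
By Theorem \ref{thm:main}(b) we have $\Gamma/80\le\Gap(\Q)\le\Gamma$. Since $\Gap(\Q_0)=2\omega$, it suffices to estimate $\gamma$. Let $O_i=\{D:i-1,i\notin D\}$, so that $\pi_0(O_i)\ge1/4$. Then
\[
\cD(u)=\sigma^2\sum_i\cE_0(u_i)+\sum_i\pi_0\bigl(1_{O_i}(u_i-u_{i-1})^2\bigr).
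\]
With $\bar u_i=\pi_0(u_i)$ we have $\sum_i\Var u_i\le\cD(u)/(2\omega\sigma^2)$ and
\[
(\bar u_i-\bar u_{i-1})^2\le12\bigl[\pi_0\bigl(1_{O_i}(u_i-u_{i-1})^2\bigr)+\Var u_i+\Var u_{i-1}\bigr].
\]
Since $\sum_i\bar u_i^2\le m^2\sum_i(\bar u_i-\bar u_{i-1})^2$, this yields $1/\gamma\le13m^2(\sigma^2+1/\omega)$.

Conversely, the choice $u_i=i$ gives $\gamma\le3/(m^2\sigma^2)$. Next let $u_i(D)$ be the largest broken node in $\{1,\dots,i\}$, or $0$ if there is none. Then $u_i=u_{i-1}$ on $O_i$, and $\pi_0(u_i^2)\ge i^2/2$. Switching node $k\le i$ changes $u_i$ only if $k+1,\dots,i$ are up. The change is then $k-u_{k-1}$, whose second moment is at most $6$. Hence $\cE_0(u_i)\le6\omega$ and $\gamma\le36\omega/m^2$.

For $\omega\le\sigma^{-2}$ the gap is thus of order $\omega/m^2$. This can be far smaller than both the gap of the breakdown process and the gap of the same network without breakdowns.
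\end{ex}

\begin{rem}
Two questions remain open. The ratio $\kappa$ is very large in the networks of Theorem \ref{thm:sharp}, and we do not know the best dependence on $\kappa$ in Theorem \ref{thm:main}(b). We also do not know whether the criterion in Theorem \ref{thm:exist}(ii) holds when both product form and monotonicity of the rates are dropped.
\end{rem}

\end{document}
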